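# Randomized kinematic control of wheeled mobile robots with measurable longitudinal and lateral slip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lateral slip changes the direction in which a wheeled robot moves, and it may vary faster than an estimator can follow. This paper shows that randomized feedback can reject it. The setting is the kinematic model with exact pose measurements. The slip is any measurable function of time that does not depend on the controller's random choices.

Given bounds of any size on the slip, the proposed controller almost surely keeps position and orientation within any prescribed positive tolerance of any Lipschitz reference, using wheel speeds of order $\sqrt{\log t}$. Under a sufficiently large speed limit $U$, the tolerance is met with high probability for a time exponential in $U^2$. For a straight reference and a tolerance below the largest slip angle, both orders are optimal. In that case every deterministic controller fails for some slip, even if it measures the slip and has no speed limit.

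A second randomized controller needs no model and comes with no bound on its effort. It achieves almost sure tracking for every locally bounded, locally Lipschitz control-affine system that is measurable in time and whose control vector fields are smooth and bracket generating at almost every instant.

## 1. Introduction

A differential-drive robot corrects a lateral error by turning and then driving. Longitudinal slip alters the gains of these two actions. Lateral slip is more serious, because it alters the nonholonomic constraint itself. A basic question is therefore whether the whole pose can be made to follow a reference accurately when both kinds of slip are unknown, large and rapidly varying.

Burghi, Iossaqui and Camino (2021) studied this problem with a smooth adaptive law that uses only the pose. They proved local ultimate boundedness of the error. Their proof requires small lateral slip, slowly varying longitudinal slip, and a slowly varying feasible reference that never stops. Models of slip are discussed by Wang and Low (2008). Recent sliding mode designs admit bounded time-varying factors in the forward and angular velocities (Ríos, Mera & Polyakov, 2024; Xue & Yong, 2026), but such factors leave the constraint intact.

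Other approaches give arbitrary accuracy under different hypotheses. Transverse functions allow any reference to be tracked when the control vector fields are known (Morin & Samson, 2003), and a related oscillatory design has been applied to skid steering (Kozłowski & Pazderski, 2004). Funnel control enforces a prescribed error bound without a model, under conditions such as a well-defined relative degree (Ilchmann, Ryan & Sangwin, 2002; Berger, Ilchmann & Ryan, 2023). The dither design of Wang, Tan and Pu (2026) assumes relative degree one. Extremum seeking has been developed for nonholonomic systems with fixed control vector fields (Suttner, 2020; Grushkovskaya & Zuyev, 2020), and with random dither for optimization on manifolds (Abdelgalil, Krstic & Poveda, 2026). These results do not cover a nonholonomic constraint that changes as fast as the control.

This paper treats the model of Burghi et al. with no assumption on the smallness, rate or continuity of the slip. The slip may be chosen with full knowledge of the control law, but not of its random choices. There are three results.

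1. If bounds on the slip and on the reference speed are known, randomized pose feedback achieves any fixed accuracy almost surely, with wheel speeds $O(\sqrt{\log t})$. The reference need not be feasible (Theorem 3.1).
2. For a straight reference and a tolerance below the largest slip angle, this growth is optimal and randomization is indispensable (Theorem 3.2).
3. If no bound on the effort is requested, nothing needs to be known. One randomized controller handles all control-affine systems, subject to local boundedness and Lipschitz conditions, whose frozen control vector fields are bracket generating (Theorem 4.1). In particular, the pose error can be made to converge exponentially to zero under persistent slip.

Several ideas are borrowed. The advantage of randomization against an opponent who cannot see the random choices is classical in coding (Blackwell, Breiman & Thomasian, 1960) and online algorithms (Ben-David et al., 1994). The lower bound combines the averaging argument of Yao (1977) with the counting of Lipschitz functions by Kolmogorov and Tikhomirov (1959). The random window in Section 4 comes from selective prediction (Drucker, 2013; Feige, Koren & Tennenholtz, 2017; Qiao & Valiant, 2019). The search through a dense list follows Mårtensson (1985).

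Section 2 gives the model. Section 3 develops the control law for the robot and proves the lower bounds. Section 4 treats general systems. Standard results are collected in Appendix A.

## 2. Kinematic model of a wheeled mobile robot

The robot has position $(x_{\rm p},y_{\rm p})$, orientation $\theta\in\mathbb R$, wheel radius $r$ and wheel spacing $b$. Its wheels have angular velocities $\omega_l,\omega_r$ and longitudinal slip parameters $a_l,a_r\ge1$. The lateral slip $\sigma$ is the tangent of the slip angle. Set

$$p=\frac{2(x_{\rm p}+\mathrm i y_{\rm p})}{b},\qquad u_j=\frac{r\omega_j}{b},\qquad \lambda_j=\frac1{a_j},\qquad j\in\{l,r\}.$$

The model of Burghi et al. (2021) then reads

$$\dot p=v(1-\mathrm i\sigma)\mathrm e^{\mathrm i\theta},\qquad \dot\theta=\lambda_ru_r-\lambda_lu_l,\qquad v=\lambda_lu_l+\lambda_ru_r. \tag{1}$$

The pose $q=(p,\theta)$ is regarded as a point of Euclidean $\mathbb R^3$. The input is measured by $|u|=|u_l|+|u_r|$.

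Fix $A\ge1$ and $S\ge0$. A *slip signal* is any measurable function

$$(\lambda_l,\lambda_r,\sigma):[0,\infty)\to[1/A,1]^2\times[-S,S].$$

Put $B=\sqrt{2+S^2}$. One always has $|v|,|\dot\theta|\le|u|$. When only wheel $j$ is driven,

$$|v|=|\dot\theta|=\lambda_j|u_j|,\qquad |\dot q|\le B|v|. \tag{2}$$

Thus the change in orientation reveals the true travel of that wheel.

## 3. Randomized kinematic control law

### 3.1. Preliminaries

Let $q_{\rm ref}$ be a reference, $e=q-q_{\rm ref}$ the pose error, and $\psi(t)>0$ the permitted error.

A *deterministic controller* assigns a measurable input to each slip signal. It must be causal: slip signals that agree on $[0,t)$ receive inputs that agree almost everywhere on $[0,t)$. This covers every well-posed causal feedback, including feedback from the slip itself.

A *randomized controller* is a family of deterministic controllers indexed by a random seed. For each slip signal, its input must be jointly measurable in the seed and time. Unless stated otherwise, probabilities refer to the seed, with the slip signal held fixed.

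A controller *tracks on $[0,T]$* if $u$ is integrable and $|e(t)|<\psi(t)$ on that interval. It *tracks forever* if this holds for every $T$.

**Assumption 1.** The functions $q_{\rm ref}$ and $\psi$ are Lipschitz, with constants whose sum is at most $L$, where $L\ge1$. The function $\psi$ is bounded. For some $\epsilon\in(0,1]$, one has $\psi\ge\epsilon$ and $\psi(0)-|e(0)|\ge\epsilon$.

Any initial error and any positive final tolerance can be accommodated by the choice of $\psi$.

### 3.2. Measurable longitudinal and lateral slip

**Theorem 3.1.** *Under Assumption 1, there is a constant $K=K(A,S,L,\epsilon)$ such that the following hold. The controllers use only these four parameters and causal measurements of $q$, $q_{\rm ref}$ and $\psi$.*

*(i) There is a randomized controller which, for every slip signal, almost surely tracks forever and satisfies*

$$|u(t)|\le K\sqrt{\log(t+3)}\qquad\text{for all sufficiently large }t.$$

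*(ii) For every $U\ge K$, there is a randomized controller with $|u|\le U$ such that, for every slip signal and every $T\ge0$,*

$$\mathbb P(\text{it tracks on }[0,T])\ge1-2(T+1)\exp(-2U^2/K^2).$$

The converse needs only a straight reference and lateral slip.

**Theorem 3.2.** *Let $q_{\rm ref}(t)=(t,0,0)$, $q(0)=0$ and $\psi\equiv\epsilon$, where $0<\epsilon<\arctan S$. There are positive constants $T_0$ and $K'$, depending only on $S$ and $\epsilon$, such that the following hold. All the slip signals below have $\lambda_l=\lambda_r=1$.*

*(i) Every deterministic controller fails to track on $[0,T_0]$ for some slip signal.*

*(ii) For every randomized controller, $U\ge1$ and $T\ge0$, some slip signal gives*

$$\mathbb P(\text{it tracks on }[0,T]\text{ with }|u|\le U)\le\exp\big(-\lfloor T/T_0\rfloor\,\mathrm e^{-K'U^2}\big).$$

*(iii) For every randomized controller, there is a slip signal such that, almost surely on the event that it tracks forever,*

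$$\liminf_{t\to\infty}\frac{\|u\|_{L^\infty[0,t]}}{\sqrt{\log t}}\ge\frac1{\sqrt{2K'}}.$$

In this setting, the longest horizon that can be guaranteed with probability $1/2$ under a speed limit $U$ is therefore $\exp(\Theta(U^2))$.

Theorem 3.1 is proved in two steps. Section 3.3 constructs a maneuver of size $\delta$ whose expected benefit and worst possible harm are both of order $\delta^2$. Section 3.4 concatenates such maneuvers. Theorem 3.2 is proved in Section 3.5.

### 3.3. A randomized maneuver

A loop of size $\delta$ produces a useful lateral displacement of order $\delta^2$. Slip that varies during the loop can cause a displacement of order $\delta$, which is much larger. The maneuver below exploits a dichotomy: either this first-order effect is negligible and the loop works, or the effect can itself be used to reduce the error.

Define

$$\nu=\frac1{2+6S},\qquad \kappa=\frac{\nu}{16},\qquad \delta_0=\frac{\nu^2\epsilon}{12B},\qquad C_1=3B+\frac{16B^2}{\epsilon},\qquad C_2=1+\frac{16A^2B^2}{\epsilon},$$

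$$\beta=\frac{\kappa\nu}{64C_1C_2},\qquad \mu=\frac{\beta\kappa}{32C_1},\qquad \gamma=\frac{\mu\nu}{2}=C_2\beta^2 .$$

Note that $\mu\le1/2$ and $8A^2B\beta\le\kappa/2$.

The maneuver is described in a normalized time $s\in[0,4A]$. Given a fixed target $q_*\ne q(0)$, put

$$R=|q(0)-q_*|,\qquad n=\frac{q(0)-q_*}{R},\qquad \Delta(s)=q(s)-q(0),\qquad Y(s)=n\cdot\Delta(s).$$

Rotating the plane and shifting $\theta$ accordingly preserves (1) and all distances. So assume $\theta(0)=0$, and write $n=(n_1,n_2,n_3)$.

One of five actions is selected at random. After it stops, the input is zero.

**Four probes, each with probability $(1-\mu)/4$.** For a wheel $j$ and a sign $\varsigma=\pm1$, drive only that wheel, with

$$u_j=\varsigma\beta\delta\,\phi(Y),\qquad \phi(Y)=\min\Big\{1,\;1-\frac{Y}{\beta^2\delta^2}\Big\}.$$

Stop if $Y$ reaches $-\beta\kappa\delta^2/2$.

**One loop, with probability $\mu$.** If $n_2\le0$, apply successively

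$$(u_l,u_r)=(0,\delta),\quad(\delta,0),\quad(0,-\delta),\quad(-\delta,0).$$

If $n_2>0$, exchange the wheels. Each leg ends when $\theta$ has changed by $\delta$ in absolute value, which takes at most $A$ units of time. Stop early if $Y$ reaches $3B\delta^2$.

**Lemma 3.3.** *Let $0<\delta\le\delta_0$ and $R\ge\epsilon/2$. For every slip signal, each action satisfies $|u|\le\delta$ and*

$$|q(s)-q_*|\le R+C_1\delta^2,\qquad 0\le s\le4A.$$

*Moreover, there is a random variable $D$ such that*

$$|q(4A)-q_*|\le R+D\delta^2,\qquad |D|\le C_1,\qquad \mathbb ED\le-\gamma .$$

*Proof.* Since $|q-q_*|^2=R^2+2RY+|\Delta|^2$,

$$|q-q_*|-R\le Y+|\Delta|^2/\epsilon. \tag{3}$$

During the loop, $Y\le3B\delta^2$, and $|\Delta|\le4B\delta$ by (2). So the right side of (3) is at most $C_1\delta^2$.

During a probe, $|Y'|\le B\beta\delta|\phi(Y)|$. By Grönwall's inequality, $Y$ cannot reach the zero $\beta^2\delta^2$ of $\phi$. Hence $0<\phi\le1$ and $|\Delta|\le4AB\beta\delta$. The right side of (3) is then at most $C_2\beta^2\delta^2=\gamma\delta^2$. This proves the first assertion.

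For the second, set $P=n_1-\sigma n_2$ and $Q=n_2+\sigma n_1$, so that $P^2+Q^2\le B^2$. Define

$$W_r(s)=\int_0^s\lambda_r(P+n_3),\qquad W_l(s)=\int_0^s\lambda_l(P-n_3),\qquad M=\max_{j}\max_{s\le4A}|W_j(s)| .$$

These quantities do not depend on the selected action. Equation (1) gives

$$Y'=u_lW_l'+u_rW_r'+vE,\qquad E=P(\cos\theta-1)+Q\sin\theta, \tag{4}$$

where

$$|E|\le B|\theta|,\qquad |E-Q\theta|\le B\theta^2/2. \tag{5}$$

*Case 1: $M>\kappa\delta$.* Choose $j$, $s_*$ and $\varsigma$ with $\varsigma W_j(s_*)<-\kappa\delta$, and consider the corresponding probe. The function $F(Y)=\int_0^Y dy/\phi(y)$ is increasing and equals $Y$ for $Y\le0$. While the probe runs,

$$\frac{d}{ds}F(Y)=\varsigma\beta\delta\,(W_j'+\lambda_jE),\qquad |\theta(s)|\le\beta\delta s .$$

By (5), the integral of $|E|$ is at most $8A^2B\beta\delta\le\kappa\delta/2$. If the probe ran until $s_*$, then $F(Y(s_*))<-\beta\kappa\delta^2/2$, contrary to its stopping rule. It therefore stops with $Y=-\beta\kappa\delta^2/2$.

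Take $D=\gamma-\beta\kappa/2$ for this probe, $D=\gamma$ for the other probes, and $D=C_1$ for the loop. Each probe has probability at least $1/8$, so

$$\mathbb ED\le\gamma+\mu C_1-\beta\kappa/16=\gamma-\mu C_1\le-\gamma .$$

*Case 2: $M\le\kappa\delta$.* Consider the loop. Put $o=1$ if $n_2\le0$ and $o=-1$ otherwise. On each leg, $o\theta v\ge0$, and $|\theta|$ moves monotonically between $0$ and $\delta$. By (2), a complete leg has $\int|\theta v|=\delta^2/2$ and $\int\theta^2|v|=\delta^3/3$.

The first two terms in (4) contribute at most $2\delta M$ in absolute value on each leg. Hence

$$|Y|\le8\delta M+2B\delta^2<3B\delta^2, \tag{6}$$

and the loop is completed. From now on, integrals are over the whole loop, and $Y,\Delta$ denote final values.

Let $\bar\sigma\in[-S,S]$ be the mean of $\sigma$ with weight $|\theta v|$. From (4) and (5),

$$Y\le8\delta M+2o\delta^2(n_2+\bar\sigma n_1)+B\delta^3 . \tag{7}$$

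To determine the sign of the middle term, use $\int\theta\theta'=0$ to write

$$2o\delta^2(n_1-\bar\sigma n_2)=\int\theta\,(vP+n_3\theta')=\int\theta\,(u_lW_l'+u_rW_r').$$

Integration by parts bounds each leg's contribution to the last integral by $2\delta^2M$. Thus

$$|n_1-\bar\sigma n_2|\le4M. \tag{8}$$

Also, $|W_r(4A)|\le M$ and $\int_0^{4A}\lambda_r\ge4$. Hence $|n_1-\tilde\sigma n_2+n_3|\le M/4$ for some $\tilde\sigma\in[-S,S]$. Together with (8), this gives

$$1\le|n_1|+|n_2|+|n_3|\le(1+3S)|n_2|+9M.$$

Since $M\le1/32$, it follows that $|n_2|\ge\nu$. Therefore

$$o(n_2+\bar\sigma n_1)=-(1+\bar\sigma^2)|n_2|+o\bar\sigma(n_1-\bar\sigma n_2)\le-\nu+4SM,$$

and (7) yields $Y\le-\tfrac32\nu\delta^2+2B\delta^3$.

It remains to bound $\Delta$. The orientation returns to its initial value, so $\Delta_3=0$. Since $\int v=0$, one has $|\Delta_1|\le B\int|\theta v|=2B\delta^2$. The identity $n_2\Delta_2=Y-n_1\Delta_1$ and (6) then give $|\Delta_2|\le5B\delta^2/\nu$. By (3) and $\delta\le\delta_0$,

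$$|q(4A)-q_*|-R\le-\tfrac32\nu\delta^2+2B\delta^3+\frac{26B^2\delta^4}{\nu^2\epsilon}\le-\nu\delta^2 .$$

Take $D=-\nu$ for the loop and $D=\gamma$ for the probes. Then $\mathbb ED\le\gamma-\mu\nu=-\gamma$. ∎

### 3.4. Confinement of the pose error

*Proof of Theorem 3.1.* Put

$$C=2C_1,\qquad \zeta=\frac{\epsilon}{24},\qquad c=\min\Big\{\delta_0^2,\frac{\zeta^2\gamma}{16LC^2}\Big\},\qquad K=\frac{8AL}{\gamma\sqrt c}.$$

In particular, $cC<\epsilon/8$ and $cC^2\le\gamma/4$.

*The control law.* Let $h(t)=\psi(t)-|e(t)|$ be the margin. Divide time into slots $[t_k,t_{k+1})$, with $t_0=0$, and write $h_k=h(t_k)$. Set

$$\delta_k^2=\begin{cases}c\min\{h_k,\,1/\log(t_k+3)\}&\text{for (i)},\\[2pt] cK^2/U^2&\text{for (ii)},\end{cases}\qquad t_{k+1}-t_k=\frac{\gamma\delta_k^2}{2L}\le1 .$$

If $|e(t_k)|<\epsilon/2$, the slot is *idle* and $u=0$. Otherwise the slot is *active*: the maneuver is executed with $q_*=q_{\rm ref}(t_k)$, $\delta=\delta_k$ and a fresh random choice. Since (1) has no drift, $[0,4A]$ can be compressed into the slot by scaling the input. This gives

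$$|u|\le K\sqrt c/\delta_k. \tag{9}$$

Let $\mathcal F_k$ be generated by the choices made before slot $k$. The slip on that slot is determined by $\mathcal F_k$, so Lemma 3.3 applies conditionally. Put $X_k=-D_k-\gamma/2$ in active slots and $X_k=\gamma/2$ in idle slots. Then

$$|X_k|\le C,\qquad \mathbb E[X_k\mid\mathcal F_k]\ge\gamma/2 .$$

The motion of $q_{\rm ref}$ and $\psi$ costs at most $\gamma\delta_k^2/2$ of margin per slot. Consequently,

$$h(t)\ge h_k-C\delta_k^2\ \text{ in every slot},\qquad h_{k+1}\ge h_k+X_k\delta_k^2\ \text{ in active slots}. \tag{10}$$

*Concentration.* Let $\mathcal E_m$ be the event that some partial sum of

$$\sum_{k:\ t_k\in[m,m+1)}\big(X_k-\mathbb E[X_k\mid\mathcal F_k]\big)\delta_k^2$$

exceeds $\zeta$ in absolute value. These slots have total length at most $2$, so $\sum\delta_k^2\le4L/\gamma$. On them $\delta_k^2\le c/\Theta_m$, where $\Theta_m=\log(m+3)$ in (i) and $\Theta_m=U^2/K^2$ in (ii). Hence $\sum C^2\delta_k^4\le\zeta^2/(4\Theta_m)$, and Lemma A.1 gives

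$$\mathbb P(\mathcal E_m)\le2\exp(-2\Theta_m). \tag{11}$$

Suppose that slots $i,\dots,k-1$ are active and that none of the corresponding events $\mathcal E_m$ occurs. These slots start in at most $t_k-t_i+2$ unit intervals. The first interval contributes at most $2\zeta$ to the centered sum, and each other interval at most $\zeta$. By (10),

$$h_k\ge h_i+(L-\zeta)(t_k-t_i)-\epsilon/8. \tag{12}$$

An idle slot starts with margin above $\epsilon/2$. So every maximal run of active slots starts with margin at least $\epsilon/4$.

*Part (ii).* If no $\mathcal E_m$ with $m\le T$ occurs, then (12) gives $h_k\ge\epsilon/8$ whenever $t_k\le T$. By (10), $h>0$ on $[0,T]$. Summing (11) proves the probability bound, and (9) gives $|u|\le U$.

*Part (i).* Here (10) gives $h(t)\ge h_k/2>0$ in every slot. It must be shown that $t_k\to\infty$.

If $t_k$ stayed bounded, then $\delta_k\to0$ and hence $h_k\to0$. All late slots would be active, with $\delta_k^2=ch_k$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, they would satisfy

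$$\log h_{k+1}-\log h_k\ge cX_k-c^2C^2\ge c(X_k-\gamma/4).$$

By Lemma A.1, $\liminf k^{-1}\sum_{i<k}X_i\ge\gamma/2$ almost surely. This contradicts $h_k\to0$. So the controller almost surely tracks forever.

The bounds (11) are summable, so almost surely only finitely many $\mathcal E_m$ occur. Since $h\le\sup\psi$, inequality (12) forces arbitrarily late idle slots. After a sufficiently late one, (12) gives $h_k\ge\epsilon/8$ permanently. Thus eventually $\delta_k^2=c/\log(t_k+3)$, and (9) is the asserted speed bound. ∎

**Remark 1.** The slip may react to the robot after a known delay $\tau_*>0$. Suppose the slip on $[0,t+\tau_*]$ is determined by the motion up to time $t$. Reduce $c$ until every slot is shorter than $\tau_*$. The slip on slot $k$ is then still determined by $\mathcal F_k$, and the proof is unchanged, with $K$ depending also on $\tau_*$.

### 3.5. Lower bounds

The unfavorable slip tries to guess the orientation and cancel its effect on the direction of motion.

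*Proof of Theorem 3.2.* Put $\varphi=\arctan S-\epsilon$ and $T_0=3\epsilon/\sin\varphi$. A measurable *guess* $g(t)\in[-\epsilon,\epsilon]$ defines an admissible slip $\sigma=\tan(g-\varphi)$. For this slip, (1) gives

$$\frac d{dt}\operatorname{Im}\big(\mathrm e^{-\mathrm i\varphi}(p-t)\big)=\sin\varphi+v\,\frac{\sin(\theta-g)}{\cos(g-\varphi)} .$$

While the controller tracks, both $\theta$ and the differentiated quantity lie in $(-\epsilon,\epsilon)$. Also $1/\cos(g-\varphi)\le B$. Tracking throughout an interval $I$ of length $T_0$ therefore requires

$$\int_I|u|\,|\theta-g|\,dt>\epsilon/B. \tag{13}$$

*Part (i).* Suppose a deterministic controller tracks on $[0,T_0]$ for every slip signal. Let $d=\sqrt{\epsilon/(2B)}$ and $t_0=0$. Given $g$ on $[0,t_{i-1})$, continue it by the constant $\theta(t_{i-1})$. Let $t_i$ be the first time at which $\int_{t_{i-1}}^{t_i}|u|=d/i$, or $T_0$ if that comes earlier. By causality, later changes of $g$ do not affect the motion already constructed.

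If the construction never reaches $T_0$, extend $g$ by zero after $\lim t_i$. The input for this guess has integral at least $\sum d/i=\infty$, a contradiction. If it reaches $T_0$, then $|\theta-g|\le d/i$ on the $i$th piece. The integral in (13) is then at most $\sum d^2/i^2<\epsilon/B$, again a contradiction.

*A finite set of guesses.* For $U\ge1$, put $d=\epsilon/(2BUT_0)$ and $N=\lceil UT_0/d\rceil$. Divide the block $I_m=[mT_0,(m+1)T_0)$ into $N$ equal parts. Let $\mathcal G_U$ be the set of guesses that are constant on each part, take values in $d\mathbb Z\cap[-\epsilon,\epsilon]$, and change by at most $d$ between consecutive parts. For a suitable $K'$,

$$|\mathcal G_U|\le(1+2\epsilon/d)\,3^N\le\exp(K'U^2).$$

Say that block $m$ is *passed at level $U$* if the controller tracks on $[0,(m+1)T_0]$ and $|u|\le U$ almost everywhere on $I_m$. Fix the seed and the guess before $I_m$. Then at least one element of $\mathcal G_U$ prevents the block from being passed.

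Indeed, suppose otherwise. On each part in turn, set $g$ equal to the value of $\theta$ at the left endpoint, rounded toward zero to a multiple of $d$. Inductively, the constant continuation of the current guess belongs to $\mathcal G_U$. So $|\theta|<\epsilon$, and $\theta$ changes by at most $d$ on the current part. The next rounded value is therefore admissible. The completed guess lies in $\mathcal G_U$ and satisfies $|\theta-g|\le2d$. The integral in (13) is at most $2dUT_0=\epsilon/B$, a contradiction.

It follows that a uniformly random element of $\mathcal G_U$ prevents passing with conditional probability at least $\exp(-K'U^2)$.

*Part (ii).* Draw the guesses independently on successive blocks. The probability, over guesses and seed, of passing the first $\lfloor T/T_0\rfloor$ blocks satisfies the stated bound. Some fixed choice of guesses then satisfies it too.

*Part (iii).* Put $U_j^2=j\log2/(2K')$. For each $j$ with $U_j\ge1$, draw independently from $\mathcal G_{U_j}$ on the blocks $2^j\le m<2^{j+1}$. Use $g=0$ on earlier blocks. The probability that all blocks of group $j$ are passed at level $U_j$ is at most $\exp(-2^{j/2})$.

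By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed guess for which almost surely only finitely many groups are passed. If the controller tracks forever, then $\|u\|_{L^\infty[0,2^{j+1}T_0]}>U_j$ for all large $j$. This implies the claim. ∎

## 4. Unknown nonholonomic systems

### 4.1. Tracking without a model

Consider

$$\dot x=f(t,x)+G(t,x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{14}$$

In this section, vectors have the Euclidean norm and matrices the Frobenius norm. The symbol $\|\cdot\|$ denotes the supremum norm.

**Assumption 2.** The maps $f$ and $G$ are measurable in $t$. On each bounded set of $(t,x)$, they are bounded and uniformly Lipschitz in $x$. The reference $x_{\rm ref}$ and the tolerance $\psi>0$ are locally Lipschitz on $[0,\infty)$, and $|x(0)-x_{\rm ref}(0)|<\psi(0)$.

Call a locally Lipschitz map $G_0:\mathbb R^n\to\mathbb R^{n\times m}$ *steerable* if the following holds for every open ball. From each point of the ball, the system $\dot x=G_0(x)w$ can reach a dense subset of the ball with piecewise constant inputs, without leaving it. Smooth bracket-generating columns have this property by Theorem A.4.

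**Theorem 4.1.** *There is a randomized controller that depends only on $m$, measures only*

$$y(t)=|x(t)-x_{\rm ref}(t)|/\psi(t),$$

*and has the following property. Suppose Assumption 2 holds and $G(t,\cdot)$ is steerable for almost every $t$. Then, almost surely, the solution exists on $[0,\infty)$, the input is locally bounded, and $y(t)<1$ for all $t$.*

As before, the system and the reference do not depend on the seed. The steerability need not be uniform in time, and time averages of $G$ need not be steerable.

### 4.2. Random windows

Given an interval $I$ and integers $N\ge2$ and $J\ge1$, draw $j$ uniformly from $\{0,\dots,J-1\}$. Then draw uniformly one of the $N^j$ equal parts of $I$. Call the result $I'=[a,a+\ell]$ an *$(N,J)$-window*.

A *word* is a step function $w:[0,1]\to\mathbb R^m$ with rational values and breakpoints. Its compression to the window is $\hat w(t)=\ell^{-1}w((t-a)/\ell)$ on $I'$, and zero elsewhere.

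**Lemma 4.2.** *Given an integer $k\ge1$, a word $w$ and $\eta>0$, there are $N$, $J$ and $\tau>0$ with the following property. Let $n\le k$ and $|I|\le\tau$. Let $H(t,z)\in\mathbb R^{n\times m}$ be measurable in $t$, $k$-Lipschitz in $z$, and zero for $|z|\ge1$. Write $\bar H$ for its time average over an $(N,J)$-window in $I$.*

*With probability at least $1-\eta$, the window is such that any solutions of*

$$\dot z=d(t)+H(t,z)\hat w(t),\qquad \dot{\bar z}=\bar H(\bar z)\hat w(t),\qquad |d|\le k,$$

*that agree at the left end of $I$ satisfy $|z-\bar z|\le\eta$ on $I$.*

*Proof.* Choose $N$ so that $w$ is constant on each of the $N$ equal parts of $[0,1]$. Let $\mathcal N$ be a finite $1/N$-net of the unit ball, and put $\|H\|_{\mathcal N}^2=\sum_{z\in\mathcal N}|H(z)|^2$. Let $\bar H_1,\dots,\bar H_N$ be the averages over the $N$ equal parts of the window.

Let $V_j$ be the expectation of $\|\bar H\|_{\mathcal N}^2$ for a uniform window of level $j$. Then $0\le V_j\le k^2|\mathcal N|$. Since $\bar H$ is the mean of the $\bar H_i$,

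$$\mathbb E\,\frac1N\sum_i\|\bar H_i-\bar H\|_{\mathcal N}^2=\frac1J\sum_{j<J}(V_{j+1}-V_j)\le\frac{k^2|\mathcal N|}{J}.$$

This telescoping is the selective prediction argument. Call the window *good* if the quantity under the expectation is at most $N^{-2}$. It fails to be good with probability at most $N^2k^2|\mathcal N|/J$. In a good window,

$$\frac1N\sum_i\|\bar H_i-\bar H\|\le\frac{2k+1}{N}.$$

On each part of the window, $\hat w$ is constant and $\bar z$ moves by at most $k\|w\|/N$. A complete part therefore contributes at most

$$\frac{\|w\|}{N}\Big(\|\bar H_i-\bar H\|+\frac{2k^2\|w\|}{N}\Big)$$

to $\int(H(t,\bar z)-\bar H(\bar z))\hat w\,dt$. An incomplete part contributes at most $2k\|w\|/N$. In a good window, Grönwall's inequality gives

$$|z-\bar z|\le \mathrm e^{k\|w\|}\Big(k\tau+\frac{\|w\|\,(4k+1+2k^2\|w\|)}{N}\Big).$$

Choose $N$ and $\tau$ to make this at most $\eta$. Then choose $J$ large enough for all $n\le k$. ∎

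Fix these choices once and for all. Rounding $\eta$ down to a power of two makes them measurable functions of $\eta$.

### 4.3. The control law and its analysis

Enumerate all words as $v_1,v_2,\dots$, and let $v_i^-(s)=-v_i(1-s)$. Form $w_k$ by concatenating $v_1,v_1^-,\dots,v_k,v_k^-$, compressing time to $[0,1]$, and multiplying by $2k$. In a time-invariant driftless system, $w_k$ runs each of the first $k$ words from the initial point and returns there after each one.

The controller works in *episodes*, outside which $u=0$. An episode begins when $y\ge1/2$ and ends as soon as $y\le1/4$. It consists of steps $k=1,2,\dots$. Step $k$ starts at time $t_k$, with margin $h_k=1-y(t_k)$, and proceeds as follows.

1. If $k>1$ and $T_{k-1}-t_k\le2^{-k}h_k$, keep the *deadline* $T_k=T_{k-1}$. Otherwise draw $T_k$ uniformly from $(t_k,t_k+2^{-k}h_k)$.
2. Put $\eta_k=2^{-k}\mathrm e^{-k\|w_k\|}h_k$. Take $N,J,\tau$ from Lemma 4.2 for $(k,w_k,\eta_k)$. Set $\ell_k=\min\{\tau,(T_k-t_k)/4\}$, and draw an $(N,J)$-window in $I_k=[T_k-2\ell_k,\,T_k-\ell_k]$.
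3. Apply $u=(1-y)\hat w_k$ until time $T_k-\ell_k$. Interrupt the step earlier if $1-y$ falls to $\eta_k$. The time at which the step stops is $t_{k+1}$.

The two random choices have different purposes. The window makes the system behave like its time average, so an unsuccessful search does little harm. The deadline makes those averages approach a single frozen system.

*Proof of Theorem 4.1.* Put $z=(x-x_{\rm ref})/\psi$. During step $k$,

$$\dot z=d(t)+H(t,z)\hat w_k,\qquad H(t,z)=(1-|z|)_+\,\frac{G(t,x_{\rm ref}(t)+\psi(t)z)}{\psi(t)},$$

where $d=(f-\dot x_{\rm ref}-\dot\psi z)/\psi$. Outside episodes, $\dot z=d$. By construction, $y<1$ during every step, and an episode lasts at most $\sum2^{-k}=1$.

Fix an integer horizon $T$. There is $\Lambda>0$ such that, on $[0,T+1]$, the map $H$ is $\Lambda$-Lipschitz in $z$, and $|d|\le\Lambda$ while $|z|<1$. Successive episodes in this range are separated by at least $1/(4\Lambda)$. It therefore suffices to show that each episode starting before $T$ almost surely has finitely many steps.

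Let $\bar H_k$ be the average of $H$ over the window of step $k$, and put

$$\rho_k=\frac1{\ell_k}\int_{I_k}\|H(t,\cdot)-H(T_k,\cdot)\|\,dt .$$

Three facts hold almost surely on the event that the episode has infinitely many steps.

- **(a)** All late windows are good. For $k\ge\max\{n,\Lambda\}$, the conditional failure probability is at most $2^{-k}$, so the Borel–Cantelli lemma applies.
- **(b)** Every deadline is a Lebesgue point of $t\mapsto H(t,\cdot)$ at which $G(t,\cdot)$ is steerable. This map takes values in the separable space of continuous functions on the closed ball, so the exceptional times form a null set by Theorem A.3. There are countably many deadlines, each drawn with a conditional density.
- **(c)** $\|\bar H_k-H(T_k,\cdot)\|\le2\rho_k$ for infinitely many $k$. The conditional expectation of the left side is at most $\rho_k$. So the inequality has conditional probability at least $1/2$, and Lemma A.2 applies.

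These facts will lead to a contradiction.

Take $k\ge\max\{n,\Lambda,4\}$ beyond the last window that is not good. Before $I_k$, the drift moves $z$ by at most $k2^{-k}h_k\le h_k/4$. Since $|\bar H_k(z)|\le k(1-|z|)$ in the ball, the averaged trajectory keeps a margin of at least

$$\tfrac34h_k\,\mathrm e^{-k\|w_k\|}>2\eta_k .$$

By Lemma 4.2, the step is not interrupted. The averaged trajectory returns to its starting point, so

$$|z(t_{k+1})-z(t_k)|\le(k+1)2^{-k}h_k. \tag{15}$$

In particular $h_{k+1}\ge h_k/2$, and

$$T_k-t_{k+1}=\ell_k\le2^{-k-2}h_k\le2^{-k-1}h_{k+1}.$$

The deadline is therefore kept. Hence all late deadlines equal one time $T_*$.

By (15), $z(t_k)$ converges to a point $z_\infty$. The product of the factors $1-(k+1)2^{-k}$ over $k\ge4$ is positive, so $|z_\infty|<1$. The states at the left ends of the intervals $I_k$ have the same limit. By (b), $\rho_k\to0$. By (c), $\bar H_k\to H(T_*,\cdot)$ uniformly along a subsequence.

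The map $G(T_*,\cdot)$ is steerable, and the positive factor $1-|z|$ only changes the speed along trajectories inside the ball. Time rescaling and rational approximation thus give a word $v_i$ that steers $\dot z=H(T_*,z)v_i$ from $z_\infty$ into $\{|z|<1/8\}$.

By continuous dependence, for large $k\ge i$ in the subsequence, the averaged trajectory of step $k$ enters $\{|z|<1/5\}$. The true trajectory is within $\eta_k\le2^{-k}$ of it, so it reaches $y\le1/4$. The episode then ends, which is the required contradiction. ∎

### 4.4. Consequences

The next result shows that, as far as the possibility of tracking is concerned, unknown time variation adds no obstruction.

**Corollary 4.3.** *Let $\mathcal K$ be a family of maps $\mathbb R^n\to\mathbb R^{n\times m}$ that are uniformly bounded and uniformly Lipschitz on bounded sets. The following are equivalent.*

1. *Every member of $\mathcal K$ is steerable.*
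2. *For each known $G_0\in\mathcal K$, and each reference, tolerance and initial state as in Assumption 2, some open-loop input makes $\dot x=G_0(x)u$ track forever.*
3. *One randomized controller almost surely tracks forever for every system (14) that satisfies Assumption 2 and has $G(t,\cdot)\in\mathcal K$ for all $t$.*

*Proof.* Theorem 4.1 gives $1\Rightarrow3$. A successful realization with $f=0$ and $G\equiv G_0$ gives $3\Rightarrow2$. For $2\Rightarrow1$, track the segment between two points of a ball with an arbitrarily small tolerance. Then approximate the input in $L^1$ by step functions. ∎

**Corollary 4.4.** *In (1), let $\lambda_l,\lambda_r,\sigma$ be locally bounded measurable functions of time, with $\lambda_l\lambda_r\ne0$ almost everywhere. For any initial pose and any locally Lipschitz reference, the controller of Theorem 4.1, used with $\psi(t)=(1+|e(0)|)\exp(-t)$, almost surely gives*

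$$|e(t)|<(1+|e(0)|)\exp(-t)\qquad\text{for all }t\ge0.$$

*Proof.* At almost every frozen time, the control vector fields span the same space as $(0,1)$ and $((1-\mathrm i\sigma)\mathrm e^{\mathrm i\theta},0)$. The bracket of these two is $(\mathrm i(1-\mathrm i\sigma)\mathrm e^{\mathrm i\theta},0)$. The three fields span $\mathbb C\times\mathbb R$, so Theorem 4.1 applies. ∎

## 5. Conclusions

In the kinematic model, bounded measurable slip that does not depend on the controller's random choices places no limit on the accuracy of pose tracking. For a straight reference and a tolerance below the largest slip angle, randomization is necessary, and the optimal growth of the peak wheel speed is of order $\sqrt{\log t}$. Without a bound on the effort, almost sure tracking extends to unknown systems whose frozen control vector fields are steerable.

These theorems describe what feedback can achieve, and they are not tuned designs. The controllers need exact measurements, discontinuous inputs and rapid reversals. The constant $K$ is very large, and no simulations are reported. The optimal dependence on the tolerance, and the effects of sensor noise and actuator dynamics, remain open.

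## Appendix A. Supporting results

**Lemma A.1 (maximal Azuma–Hoeffding inequality; see McDiarmid, 1998).** *Let $Z_k$ be $\mathcal F_{k+1}$-measurable, with $|Z_k|\le b_k$, where $b_k$ is $\mathcal F_k$-measurable. Put $M_k=\sum_{i<k}(Z_i-\mathbb E[Z_i\mid\mathcal F_i])$. If $\sum b_k^2\le V$ for a constant $V$, then for every $\zeta>0$,*

$$\mathbb P\big(\sup_k|M_k|>\zeta\big)\le2\exp\big(-\zeta^2/(2V)\big).$$

*If instead the $b_k$ are bounded by a constant, then $M_k/k\to0$ almost surely.*

The last assertion follows by applying the inequality to finite sums and using the Borel–Cantelli lemma.

**Lemma A.2 (Lévy's Borel–Cantelli lemma; see Williams, 1991).** *If $E_k\in\mathcal F_{k+1}$, then infinitely many $E_k$ occur almost surely on the event $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$.*

**Theorem A.3 (Lebesgue differentiation; see Diestel & Uhl, 1977).** *Let $H$ be a locally bounded measurable function on an interval, with values in a separable Banach space. Then almost every $T$ is a Lebesgue point, that is,*

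$$\lim_{\ell\downarrow0}\frac1\ell\int_{T-\ell}^{T+\ell}\|H(t)-H(T)\|\,dt=0 .$$

**Theorem A.4 (Chow–Rashevskii; see Agrachev, Barilari & Boscain, 2019).** *Suppose that smooth vector fields $g_1,\dots,g_m$ and their iterated Lie brackets span $\mathbb R^n$ at every point of a connected open set. Then any two points of the set are joined, within the set, by a trajectory of $\dot x=\sum_i w_ig_i(x)$ with piecewise constant $w$.*
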